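# Computing Permanents on a Vertex-Weighted Trellis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiah, Vardy, and Yao (2021) showed that the subsets of $\{1,\dots,n\}$ form the minimal trellis for the set of permutations. They used it to compute the permanent of an $n\times n$ matrix over a field with $(n-2)2^{n-1}+1$ additions and $(1-o(1))\,n2^{n-1}$ multiplications. Here divisions count as multiplications and zero tests are free. We revisit their theorem in the same model, for all $n\ge2$.

- **A direct proof:** We prove the whole theorem without using any result from trellis theory. The simplification concerns minimality. For the operation counts, we have not found an argument essentially shorter than the known one.
- **Vertex weights:** A second, somewhat longer, argument moves the matrix entries from the edges of the trellis to its vertices. It needs at most $2^{n+1}+n^2-4n$ multiplications and no further additions.

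## 1. Introduction

Write $[n]=\{1,\dots,n\}$, and let $\mathbb S_n$ be the set of permutations of $[n]$, viewed as words $\sigma=\sigma_1\sigma_2\cdots\sigma_n$. An $n\times n$ matrix $A=(a_{ij})$ over a field has *permanent*
$$
\operatorname{per}(A)=\sum_{\sigma\in\mathbb S_n}\ \prod_{j=1}^n a_{\sigma_j j}.
$$
Evaluating it is #P-hard [13]. The standard exact methods are Ryser's formula [11], its refinement by Nijenhuis and Wilf [8], and Glynn's formula [2]. As counted in [6], each of the last two takes $(n-1)2^{n-1}$ multiplications and $(n+1)2^{n-1}+O(n^2)$ additions.

Kiah, Vardy, and Yao [6] lowered both counts for $n\ge7$ by working on a layered graph, the *canonical trellis* $\mathcal T_n$. As in their paper, we charge a division as one multiplication. We do not charge for indexing or for testing whether an entry is zero. Their main result, Proposition 4 and Theorems 5 and 6 of [6], is as follows. Its terms are defined in Section 2, and we omit the trivial case $n=1$.

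**Theorem 1** (Kiah, Vardy, and Yao). *Let $n\ge2$, and let $A$ be an $n\times n$ matrix over a field.*

*(a) The trellis $\mathcal T_n$ is, up to isomorphism, the unique minimal trellis for $\mathbb S_n$.*

*(b) It has $2^n$ vertices and $n2^{n-1}$ edges, and its largest layer has $\binom n{\lfloor n/2\rfloor}$ vertices. A flow on $\mathcal T_n$ computes $\operatorname{per}(A)$ with $n2^{n-1}-n$ multiplications and $(n-2)2^{n-1}+1$ additions.*

*(c) If column $\lfloor n/2\rfloor+1$ is normalized first, the entire computation takes at most*
$$
M(n)=n2^{n-1}-\Big\lceil \frac n2\Big\rceil\binom{n}{\lfloor n/2\rfloor}+n^2-n
$$
*multiplications and at most $(n-2)2^{n-1}+1$ additions. Both counts are exact when that column has no zero entry.*

Recently, Curticapean [1] computed the permanent with $(2-\varepsilon)^n n^{O(1)}$ ring operations for a fixed $\varepsilon>0$, and Yao, Wang, and Liu [15] lowered the base to $1.9845$. For sufficiently large $n$, these algorithms beat every count in this paper. Their proofs are much longer, and their asymptotic bounds do not give Theorem 1 for every $n$.

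### 1.1. Our contributions: A direct proof

Section 2 proves Theorem 1 from the definitions. In [6], part (a) is obtained by showing that $\mathbb S_n$ is a rectangular code and that $\mathcal T_n$ is biproper, and then applying a theorem of Vardy and Kschischang [14]. We replace these three steps by one observation: two prefixes that can be completed to a permutation by the same suffix contain the same symbols. This is the classical Myhill–Nerode argument [7]. The resulting bound on layer sizes also follows from Nisan's rank method [9].

The simplification is only partial, since our proofs of (b) and (c) are the known ones in condensed form. The recurrence in (b) goes back at least to Jurkat and Ryser [5]. It also appears in [3] and [12], and both of its operation counts are in [10]. The normalization in (c) is due to [6]. We do not treat the structured matrices or the traveling salesperson problem studied there.

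### 1.2. Our contributions: Fewer multiplications

The normalization in (c) removes the multiplications from one layer of edges. Section 3 removes them from all layers, at the price of two multiplications per vertex and $O(n^2)$ others.

**Theorem 2.** *For $n\ge2$, the permanent of any $n\times n$ matrix over a field can be computed on $\mathcal T_n$ with at most*
$$
N(n)=2^{n+1}+n^2-4n
$$
*multiplications (divisions included) and at most $(n-2)2^{n-1}+1$ additions. Moreover, $N(4)=M(4)$, and $N(n)<M(n)$ for all $n\ge5$.*

For large $n$, this divides the number of multiplications by about $n/4$ and the total number of operations by about $2$. Rescaling a weighted graph by quantities attached to its vertices is a standard device, used for instance in Johnson's shortest-path algorithm [4]. We are not aware of an earlier statement of Theorem 2.

| Method | Multiplications | $n=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
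|---|---|---|---|---|---|---|---|---|
| Nijenhuis–Wilf, Glynn | $(n-1)2^{n-1}$ | 2 | 8 | 24 | 64 | 160 | 384 | 896 |
| Canonical trellis | $n2^{n-1}-n$ | 2 | 9 | 28 | 75 | 186 | 441 | 1016 |
| One normalized column | $M(n)$ | 4 | 12 | 32 | 70 | 162 | 350 | 800 |
| Vertex weights | $N(n)$ | 4 | 13 | 32 | 69 | 140 | 277 | 544 |

*Table 1: Multiplications, including divisions, used for an $n\times n$ permanent.*

## 2. The canonical trellis and its flows

This section contains the complete proof of Theorem 1.

A *trellis* is a finite directed graph with labeled edges and no parallel edges, whose vertices are divided into layers $V_0,\dots,V_n$. Each edge goes from one layer to the next. The layers $V_0$ and $V_n$ consist of single vertices, the *root* and the *toor*. A path from the root to the toor is called *complete*.

A trellis *represents* $\mathbb S_n$ if the words read along its complete paths are the permutations of $[n]$, each occurring once. It is *minimal* if no other trellis representing $\mathbb S_n$ has fewer vertices in any layer.

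**Definition 3** (Canonical trellis). The layer $V_j$ of $\mathcal T_n$ consists of the $j$-subsets of $[n]$. Whenever $i\in S$, there is an edge labeled $i$ from $S\setminus\{i\}$ to $S$.

A complete path inserts the elements of $[n]$ one at a time, in any order. Hence $\mathcal T_n$ represents $\mathbb S_n$, and the path of $\sigma$ visits the sets
$$
S_j=\{\sigma_1,\dots,\sigma_j\}.
$$
There are $2^n$ vertices, of which $\binom nj$ lie in $V_j$. Each element belongs to $2^{n-1}$ subsets, so there are $\sum_S|S|=n2^{n-1}$ edges.

Now assign a field element $\lambda(S,i)$ to the edge that enters $S$ with label $i$. The associated *flow* is given by
$$
\mu(\varnothing)=1,\qquad \mu(S)=\sum_{i\in S}\lambda(S,i)\,\mu(S\setminus\{i\})\quad\text{for }S\ne\varnothing. \tag{1}
$$

**Lemma 4.** *Recurrence (1) takes $(n-2)2^{n-1}+1$ additions and yields*
$$
\mu([n])=\sum_{\sigma\in\mathbb S_n}\ \prod_{j=1}^n\lambda(S_j,\sigma_j).
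$$

*Proof.* Group the paths from the root to $S$ by their last edge. Induction on $|S|$ then shows that $\mu(S)$ is the sum, over these paths, of the product of their edge values. Each nonempty $S$ takes $|S|-1$ additions, for a total of $n2^{n-1}-(2^n-1)$. ∎

*Proof of Theorem 1(b).* Take $\lambda(S,i)=a_{i,|S|}$, so that $\mu([n])=\operatorname{per}(A)$. Each edge costs one multiplication, except for the $n$ edges leaving the root, where the flow is $1$. ∎

### 2.1. Minimality from prefixes

*Proof of Theorem 1(a).* Take any trellis representing $\mathbb S_n$, and let $v\in V_j$ lie on a complete path. Fix a path from $v$ to the toor. Every path from the root to $v$ combines with it to spell a permutation. Therefore all paths from the root to $v$ use the same set $S(v)$ of $j$ labels.

Every $j$-subset of $[n]$ is the set of the first $j$ symbols of some permutation, so it equals $S(v)$ for some $v\in V_j$. Thus $|V_j|\ge\binom nj$, and $\mathcal T_n$ is minimal.

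Suppose that equality holds for all $j$. Then every vertex lies on a complete path, and $v\mapsto S(v)$ is a bijection onto the vertices of $\mathcal T_n$. An edge labeled $i$ from $u$ to $v$ satisfies $S(v)=S(u)\cup\{i\}$ with $i\notin S(u)$, so it maps to an edge of $\mathcal T_n$ with the same label. Every edge of $\mathcal T_n$ arises in this way, because it lies on the path of some permutation. The two trellises are therefore isomorphic. ∎

### 2.2. Normalizing one column

To *normalize* column $t$ is to divide row $i$ by $a_{it}$, for every $i$ with $a_{it}\ne0$.

*Proof of Theorem 1(c), following [6].* Let $t=\lfloor n/2\rfloor+1$, so that $2\le t\le n$. Normalizing takes at most $n(n-1)$ divisions. The permanent is linear in each row, so at most $n$ multiplications restore its original value.

Column $t$ now contains only zeros and ones. Hence the $t\binom nt=\lceil n/2\rceil\binom n{\lfloor n/2\rfloor}$ edges entering $V_t$ need no multiplication. By (b), the total is at most
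$$
n(n-1)+n+(n2^{n-1}-n)-t\binom nt=M(n),
$$
with equality if column $t$ has no zero entry. The additions are unchanged. ∎

## 3. Reducing complexity via vertex weights

We now prove Theorem 2. The plan is to choose edge values whose product along each complete path is the same as before, but such that all nonzero edges entering a vertex carry one common value. That value can then be taken outside the sum in (1).

Let $b_{ij}=a_{ij}$ if $a_{ij}\ne0$, and let $b_{ij}=1$ otherwise. For $i\in[n]$, $1\le j<n$, and a $j$-subset $S$ of $[n]$, put
$$
r_{ij}=\frac{b_{ij}}{b_{i,j+1}},\qquad r(S)=\prod_{i\in S}r_{ij}.
$$

**Definition 5** (Vertex weights). The *weight* of a nonempty $j$-subset $S$ of $[n]$ is
$$
w(S)=
\begin{cases}
r(S) & \text{if } j=1,\\
r(S)/r([j]) & \text{if } 1<j<n,\\
b_{12}\prod_{k=2}^n b_{kk} & \text{if } j=n.
\end{cases}
$$

**Lemma 6.** *For every $\sigma\in\mathbb S_n$, we have $\prod_{j=1}^n w(S_j)=\prod_{k=1}^n b_{\sigma_k k}$.*

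*Proof.* The symbol $\sigma_k$ lies in $S_j$ exactly when $j\ge k$. The ratios therefore telescope:
$$
\prod_{j=1}^{n-1}r(S_j)=\prod_{k=1}^{n}\ \prod_{j=k}^{n-1}\frac{b_{\sigma_k j}}{b_{\sigma_k,j+1}}=\frac{\prod_{k=1}^n b_{\sigma_k k}}{\prod_{i=1}^n b_{in}}.
$$
Hence the quotient of the two sides of the lemma does not depend on $\sigma$. For the identity permutation, both sides equal $b_{11}b_{22}\cdots b_{nn}\neq0$, so the quotient is $1$. ∎

**Lemma 7.** *Let $1<j<n$. Given the ratios $r_{ij}$, the weights in layer $V_j$ can be computed with one multiplication or division for each set other than $[j]$.*

*Proof.* We have $w([j])=1$. Treat the other sets in increasing order of $d=|S\setminus[j]|$. Choose $i\in S\setminus[j]$ and $k\in[j]\setminus S$. If $d=1$, then $w(S)=r_{ij}/r_{kj}$. If $d>1$, put
$$
S'=(S\setminus\{i\})\cup\{k\},\qquad S''=([j]\setminus\{k\})\cup\{i\}.
$$
Then $w(S)=w(S')\,r_{ij}/r_{kj}=w(S')\,w(S'')$. The sets $S'$ and $S''$ have $d-1$ elements and one element outside $[j]$, respectively, so their weights are already known. ∎

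*Proof of Theorem 2.* Set $\lambda(S,i)=w(S)$ if $a_{i,|S|}\ne0$, and $\lambda(S,i)=0$ otherwise. Recurrence (1) becomes
$$
\mu(S)=w(S)\sum_{i\in S:\ a_{i,|S|}\ne0}\mu(S\setminus\{i\}). \tag{2}
$$
The product of the edge values on the path of $\sigma$ equals $\prod_k a_{\sigma_k k}$. Indeed, both products vanish if some $a_{\sigma_k k}$ is zero, and otherwise they agree by Lemma 6. By Lemma 4, we obtain $\mu([n])=\operatorname{per}(A)$ with at most $(n-2)2^{n-1}+1$ additions.

The multiplications are as follows.

- The ratios $r_{ij}$ cost $n(n-1)$.
- A singleton $\{i\}$ costs nothing, since its flow is $r_{i1}$ or $0$. The sets $[j]$ with $1<j<n$ also cost nothing, since their weight is $1$.
- There remain $2^n-2-n-(n-2)=2^n-2n$ nonempty proper subsets. Each costs one operation in Lemma 7 and one in (2).
- The toor costs $n-1$ for its weight and one in (2).

The total is $n(n-1)+2(2^n-2n)+n=N(n)$.

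For $4\le n\le7$, the comparison with $M(n)$ is in Table 1. For $n\ge8$, we use
$$
\Big\lceil \frac n2\Big\rceil\binom n{\lfloor n/2\rfloor}=n\binom{n-1}{\lfloor n/2\rfloor}\le n2^{n-2},
$$
which holds because an $(n-1)$-set has $2^{n-2}$ subsets of even size and as many of odd size. It gives $M(n)\ge n2^{n-2}+n^2-n>N(n)$. ∎

**Example.** Let
$$
A=\begin{pmatrix}1&2&3\\4&5&6\\7&8&9\end{pmatrix}.
$$
The singletons have weights $\frac12,\frac45,\frac78$. The sets $\{1,2\},\{1,3\},\{2,3\}$ have weights $1,\frac{16}{15},\frac43$, and the toor has weight $2\cdot5\cdot9=90$. Recurrence (2) gives
$$
\operatorname{per}(A)=90\left[\Big(\frac12+\frac45\Big)+\frac{16}{15}\Big(\frac12+\frac78\Big)+\frac43\Big(\frac45+\frac78\Big)\right]=450.
$$

**Remark.** Jerrum and Snir [3] proved that, over the nonnegative reals, a straight-line program for the permanent that uses only addition and multiplication needs $n(2^{n-1}-1)$ multiplications. For $n\ge5$, such a program therefore cannot attain either $M(n)$ or $N(n)$. On matrices with positive entries, Theorem 2 shows that allowing division, still without subtraction, brings the count down to $O(2^n)$.
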